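\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\vspace{3mm}\noindent\textbf{#1}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{How to Rent GPUs on a Hard Budget:\\ Sharp Asymptotics for Poisson Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How to Rent GPUs on a Hard Budget}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A fixed width policy is known to minimize the mean response time of parallelizable jobs when only the long-run average number of rented GPUs is constrained. We study a budget that must hold on every sample path: the user receives $bW$ GPU-hours every $W\ge1$ hours and may carry over at most $C$. We assume Poisson arrivals, independent job sizes with finite sixth moments, and a smooth, strictly curved tradeoff between cost and speed. We determine the least increase in mean response time that an online policy can achieve, including its constant, as $W+C\to\infty$ in any manner. A policy that never sees job sizes comes arbitrarily close to this constant. Fixed width policies lose polynomially more.
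\end{abstract}

\section{Introduction}\label{sec:intro}

Many organizations train Machine Learning (ML) models on GPUs rented by the hour. A training job finishes sooner on more GPUs, but its speedup is sublinear, so it also costs more. A user with a stream of such jobs must decide how much speed to buy for each of them.

Li, Berg, Mukhopadhyay and Harchol-Balter~\cite{rent} solved this problem for a user whose \emph{long-run average} number of GPUs is at most $b$. Their main theorem states that mean response time is minimized by a \emph{fixed width} policy $\pi^*$, which starts each job at once on a number of GPUs (its \emph{width}) determined by its type. The same policy is optimal offline. The theorem has since been extended to time-varying speedup functions and heterogeneous GPUs~\cite{boa}, and used to obtain mean field optimal policies for large clusters of fixed size~\cite{meanfield}.

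A long-run average says little about any particular bill. With Poisson arrivals and long billing periods, $\pi^*$ overspends in about half of the periods. Hard budgets over shorter horizons are proposed as future work in the conclusion of~\cite{boa}, and they are the subject of this paper.

\head{The Problem.}
The user receives $bW$ GPU-hours at the start of each billing period of length $W\ge1$. At most $C\ge0$ unused GPU-hours carry over, and borrowing is not allowed. If $K(t)$ is the number of GPUs rented at time $t$, this \emph{$(W,C)$-budget} requires, with probability one,
\begin{equation}\label{eq:budget}
\int_{nW}^{n'W}K(t)\,dt\le b(n'-n)W+C\qquad\text{for all integers }0\le n<n'.
\end{equation}
The case $C=0$ is a use-it-or-lose-it allowance. The case of short periods and large $C$ is a token bucket. The user now faces two risks: running out of money, which delays jobs, and forfeiting money that could have bought speed. We ask how much response time these risks must cost, and which policy pays no more than that.

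\head{Our Model.}
There are $M$ job types, which arrive as independent Poisson processes with rates $\lambda_i>0$ to an initially empty system. Job sizes are independent of each other and of the arrivals. Type-$i$ sizes are distributed as $X_i>0$, with $\E[X_i^6]<\infty$. We write $\lambda=\sum_i\lambda_i$, $\rho_i=\lambda_i\E[X_i]$ and $\rho=\sum_i\rho_i$, and assume $\rho<b$.

A type-$i$ job on $k$ GPUs completes work at rate $s_i(k)$, where $k$ may be fractional. As in~\cite{rent}, $s_i$ is continuous and nondecreasing, and $s_i(k)/k$ is nonincreasing. We set $s_i(k)=k$ for $0\le k\le1$, which models time-sharing of one GPU (see Remark~\ref{rem:share}). Let $N(t)$ be the number of jobs present. Following Little's law, we define mean response time as
\[
\E[T]=\limsup_{t\to\infty}\frac1{\lambda t}\,\E\int_0^tN(t')\,dt'.
\]
An \emph{online} policy does not see future arrivals. It may randomize, see the size of each job on arrival, and queue or resize jobs at any time. Let $\Topt(W,C)$ be the infimum of $\E[T]$ over online policies that satisfy~\eqref{eq:budget}.

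If one GPU-hour is valued at $\theta$ hours of response time, then the least cost of a unit of type-$i$ work, and of one hour's workload, are
\[
g_i(\theta)=\inf_{k>0}\frac{1+\theta k}{s_i(k)},\qquad G(\theta)=\sum_i\rho_i\,g_i(\theta).
\]
These are concave functions of the \emph{price} $\theta$.

\begin{assumption}\label{as:reg}
There is a price $\theta^*>0$ near which each $g_i$ is twice continuously differentiable and its infimum is attained, at a width $w_i(\theta)$. Moreover, $G'(\theta^*)=b$ and $a:=-G''(\theta^*)>0$.
\end{assumption}

By the implicit function theorem, this holds if the $s_i$ are concave, the widths of $\pi^*$ exceed $1$, and $s_i''$ is continuous and negative near those widths. Note that $w_i(\theta)\ge1$. The envelope theorem gives $g_i'=w_i/s_i(w_i)$, the GPU-hours used per unit of work. Hence $w_i=g_i'/(g_i-\theta g_i')$ is continuous. The policy $\pi^*$ uses the widths $w_i(\theta^*)$ and has mean response time
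\[
T^*=\bigl(G(\theta^*)-\theta^*b\bigr)/\lambda .
\]
The quantity $1/(\lambda a)$ equals $d^2T^*/db^2$, the curvature of the Pareto frontier of~\cite{rent}. Finally, let
\[
\beta_i=g_i'(\theta^*),\qquad \sigma^2=\sum_i\lambda_i\beta_i^2\,\E[X_i^2].
\]
Thus $\sigma^2$ is the variance per unit time of the GPU-hours that $\pi^*$ demands.

These assumptions are stronger than those of~\cite{rent}, which needs only convergence of the empirical arrival rates and mean sizes. Some further restriction on the input is necessary. If $n$ unit-size jobs arrive at time $n^2/(2\lambda)$ for each $n$, then these averages converge. Yet under any $(W,C)$-budget, half of the $n$th batch has response time $\Omega(n)$, so the mean response time is infinite.

\head{Our Results.}
Let $\varphi_v$ be the centered normal density with variance $v$. For $\gamma>0$, let $e^{-\mu(\gamma)}$ be the largest eigenvalue of the kernel $\varphi_1(x-y)$ on an interval of length $\gamma$. Thus $\mu(\gamma)$ is the exponential rate at which a standard Gaussian random walk escapes from that interval. In the model above, Theorem~\ref{thm:main} shows that
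\[
\Topt(W,C)-T^*\ \sim\ \frac{\sigma^2}{\lambda aW}\;\mu\!\left(\frac{C+1}{\sigma\sqrt W}\right)\qquad\text{as }W+C\to\infty,
\]
with no restriction on the relative growth of $W$ and $C$. In particular,
\begin{equation}\label{eq:ends}
\Topt(W,C)-T^*\ \sim\
\begin{cases}
\dfrac{\sigma^2}{2\lambda aW}\,\ln\dfrac{W}{(C+1)^2}&\text{if }C/\sqrt W\to0,\\[3mm]
\dfrac{\pi^2\sigma^4}{2\lambda a\,C^2}&\text{if }C/\sqrt W\to\infty.
\end{cases}
\end{equation}
For example, take the two job types in Figure~1 of~\cite{rent}, with exponential sizes and $b=2$. Then $\theta^*=1/9$, $T^*=1/3$, $a=7.56$ and $\sigma^2=10.4$. The leading terms are about $0.86\,(\ln W)/W$ without carry-over and $88/C^2$ for a token bucket.

The lower bound applies to policies that know job sizes. The upper bound is achieved by a policy that does not, and that chooses each width on arrival from the job's type, the account balance and the clock. Two conclusions of~\cite{rent} change under a hard budget. First, fixed widths are no longer optimal: even when retuned and combined with arbitrary queueing, they lose $\Omega(1/(C+\sqrt W))$ (Proposition~\ref{prop:fixed}). Second, the online and offline optima separate when $C=o(\sqrt W)$, since an offline policy loses only $O(1/W)$ (Proposition~\ref{prop:offline}).

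Both cases of~\eqref{eq:ends} have relatives in other models. Logarithmic losses arise in finite-horizon pricing and online linear programming~\cite{jasin,bray}. Losses close to the inverse square of the storage size arise in energy harvesting~\cite{sk}. Lifshits and Setterqvist~\cite{ls} found the least energy needed to pursue a Brownian motion adaptively within a band, which is the diffusion problem behind our factor $\pi^2$. Online problems with bounded storage are also studied in~\cite{yang,stars}. Our test functions come from the logarithmic transformation that links quadratic control costs to exit probabilities and principal eigenvalues~\cite{fleming,holland}. Our contribution is the law for all ratios of $C$ to $\sqrt W$, and its proof for the rental problem, where jobs spend money over time and can be delayed or resized.

\section{Results and Analysis}\label{sec:analysis}

We first restate the budget in terms of an account, and then define our policy. Releasing idle GPUs never violates~\eqref{eq:budget}, so we assume that all rented GPUs are assigned to jobs.

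The \emph{balance} starts at $Z(0)=C+bW$ and decreases at rate $K$. At each \emph{deposit} time $nW$, $n\ge1$, it jumps to $\min\{Z(nW-),C\}+bW$. By induction, $C-Z(n'W-)=\max_{n<n'}\int_{nW}^{n'W}(K-b)\,dt$. So~\eqref{eq:budget} is equivalent to $Z\ge0$. Let $\tau(t)\in(0,W]$ be the time until the next deposit, and define the \emph{surplus}
\[
S(t)=Z(t)-b\tau(t)-C/2 .
\]
Between deposits $\dot S=b-K$. The budget requires $S(nW-)\ge-C/2$. At time $nW$ the surplus drops by the \emph{forfeit} $F_n=(S(nW-)-C/2)^+$. Under the budget we therefore have $|S(nW)|\le C/2$, $F_n\le bW$, and $|S(t)|\le C/2+bW$.

\begin{definition}[Throttled policy]\label{def:throttle}
Let $b_0=(\rho+b)/2$. A throttled policy gives each job $j$ a nominal width $\hat k_j\ge1$ on arrival. The system is \emph{throttled} whenever $Z=b_0\tau$ and the nominal widths of the jobs present sum to more than $b_0$. At such times job $j$ receives $\min\{\hat k_j,\bar k\}$ GPUs, with $\bar k$ chosen so that $K=b_0$. At all other times it receives $\hat k_j$ GPUs.
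\end{definition}

Our nominal widths use the scales
\[
\ell=\max\{C,\sqrt{\ln W}\},\qquad m=\frac{\ell}{\ln\ell},\qquad D=\ell^{3/4},\qquad v(t)=D^2+\sigma^2\tau(t).
\]
Note that $\ell\to\infty$ as $W+C\to\infty$. We always take $W+C$ to be sufficiently large. For $L>0$, let $\psi_L$ be a positive principal eigenfunction of the kernel $\varphi_{\sigma^2W}(x-y)$ on $[-L,L]$, extended by zero. By scaling,
\begin{equation}\label{eq:eigen}
\psi_L*\varphi_{\sigma^2W}=e^{-\mu_L}\psi_L\ \text{ on }[-L,L],\qquad \mu_L:=\mu\bigl(2L/(\sigma\sqrt W)\bigr).
\end{equation}

\begin{definition}[Pricing policy, $\pi_\varepsilon$]\label{def:policy}
Fix $\varepsilon\in(0,1/4)$. Choose $\delta>0$ so that $[\theta^*-\delta,\theta^*+\delta]$ lies in the neighborhood of Assumption~\ref{as:reg} and $|G''+a|\le\varepsilon a$ there. Let
\[
\kappa=\frac{\sigma^2}{(1-4\varepsilon)a},\qquad L=\frac\ell2-2m,\qquad \phi(t,y)=-\kappa\ln\bigl(\psi_L*\varphi_{v(t)}\bigr)(y).
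\]
Let $P(t,y)$ be $-\phi_y(t,y)$ clipped to $[-\delta,\delta]$. The policy $\pi_\varepsilon$ is the throttled policy that gives a type-$i$ job arriving at time $t$ the nominal width $w_i\bigl(\theta^*+P(t,S(t))\bigr)$.
\end{definition}

The price thus rises when the surplus is low and falls when it is high.

\begin{theorem}[The cost of a hard budget]\label{thm:main}
Consider the model of Section~\ref{sec:intro}, with Poisson arrivals, finite sixth moments and Assumption~\ref{as:reg}. Let $\Gamma=\mu\bigl((C+1)/(\sigma\sqrt W)\bigr)$. As $W+C\to\infty$ with $W\ge1$ and $C\ge0$,
\[
\Topt(W,C)=T^*+(1+o(1))\,\frac{\sigma^2\,\Gamma}{\lambda aW}.
\]
For each fixed $\varepsilon\in(0,1/4)$, the policy $\pi_\varepsilon$ satisfies~\eqref{eq:budget} on every sample path and has
\[
\E[T]\le T^*+\frac{1+o(1)}{1-4\varepsilon}\cdot\frac{\sigma^2\,\Gamma}{\lambda aW}.
\]
\end{theorem}

\noindent\textbf{Outline of our proof:}
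Section~\ref{sec:prelim} writes $\E[T]-T^*$ as the growth rate of a nonnegative loss and collects some analytic facts. Section~\ref{sec:lower} bounds the loss of every online policy from below, using a potential built from $\psi_L$ with $2L$ slightly above $\ell$. Section~\ref{sec:upper} bounds the loss of $\pi_\varepsilon$ from above, with $2L$ slightly below $\ell$. Section~\ref{sec:compare} treats fixed width and offline policies.

Throughout, $c$ denotes a positive constant that may change from line to line. It may depend on the workload, $b$ and $\varepsilon$, but not on $W$, $C$, $t$ or the policy. The notation $o(\cdot)$ refers to $W+C\to\infty$ with $\varepsilon$ fixed.

The \emph{drift} of a process is its time derivative between jumps plus $\sum_i\lambda_i\E[\text{jump caused by a type-$i$ arrival}]$, with the expectation taken over the new job's size. We use the compensation formula for Poisson processes: under an online policy, the expected change of a process is the expected integral of its drift plus its expected jumps at deposits. The moment bounds below supply the integrability each time we use it.

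\subsection{The loss of a policy}\label{sec:prelim}

Let job $j$ have type $i(j)$, current width $k_j$, speed $u_j=s_{i(j)}(k_j)$ and remaining work $r_j$. Sums over $j$ range over the jobs present. Let $R=\sum_jr_j$, and let $R_i$ be its type-$i$ part. Define
\[
d_j=1+\theta^*k_j-g_{i(j)}(\theta^*)\,u_j\ge0,\qquad \Delta=\sum_jd_j ,
\]
and define the \emph{loss} up to time $t$ as
\[
\Loss(t)=\int_0^t\Delta+\theta^*\sum_{nW\le t}F_n .
\]
It measures deviations from the widths of $\pi^*$, together with forfeited money.

\begin{lemma}[Loss and response time]\label{lem:loss}
Every online or offline policy satisfying~\eqref{eq:budget} has
\[
\liminf_{t\to\infty}\frac{\E[\Loss(t)]}t\le\lambda\bigl(\E[T]-T^*\bigr)\le\limsup_{t\to\infty}\frac{\E[\Loss(t)]}t .
\]
\end{lemma}

\begin{proof}
We have $N=\Delta-\theta^*K+\sum_jg_{i(j)}(\theta^*)u_j$ and $\int_0^tK=bt-\sum_{nW\le t}F_n-S(t)+S(0)$. Hence
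\[
\E\int_0^tN=\lambda T^*t+\E[\Loss(t)]+\theta^*\E[S(t)-S(0)]-\sum_ig_i(\theta^*)\E[R_i(t)] .
\]
Since $S$ is bounded, the upper bound follows. For the lower bound we may assume $\E[T]<\infty$. Then $\E[N(t_n)]$ is bounded along some sequence $t_n\to\infty$. The squared sizes of the jobs arriving by time $t$ have expected sum $ct$. By Cauchy--Schwarz, $\E[R(t_n)]\le(ct_n\E[N(t_n)])^{1/2}$, so $\E[R(t_n)]/t_n\to0$. \qed
\end{proof}

We use two classical facts. Convolution preserves log-concavity~\cite{prekopa}. A real random variable $\xi$ with a log-concave density satisfies $\E|\xi-\E\xi|^3\le c\,(\operatorname{Var}\xi)^{3/2}$ for an absolute constant $c$~\cite{borell}.

\begin{lemma}[The eigenproblem]\label{lem:eigen}
The function $\psi_L$ is even and log-concave. The function $\mu$ is positive and continuous, with $\mu(\gamma)=\ln(1/\gamma)+O(1)$ as $\gamma\to0$ and $\mu(\gamma)\sim\pi^2/(2\gamma^2)$ as $\gamma\to\infty$.
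\end{lemma}

\begin{proof}
Let $I=[-\gamma/2,\gamma/2]$, and let $A$ be the operator on $L^2(I)$ with kernel $\varphi_1(x-y)$. It is compact and positive semidefinite, and its kernel is positive. By the Perron--Frobenius theorem for integral operators, its top eigenvalue $\Lambda=e^{-\mu(\gamma)}$ is simple and has a positive eigenfunction $\psi$. So $\Lambda^{-n}A^n\one_I$ converges to a positive multiple of $\psi$ in $L^2(I)$, and hence uniformly, by one more application of $A$. Each iterate is even and log-concave, and thus so is $\psi$. After rescaling $I$ to unit length, the kernel varies continuously with $\gamma$ in the uniform norm, so $\mu$ is continuous.

Let $f\ge0$ be nonzero. Pairing with $\psi$ shows that $Af\le\Lambda'f$ implies $\Lambda\le\Lambda'$, and likewise with both inequalities reversed. Taking $f=\one_I$ gives $\gamma\varphi_1(\gamma)\le\Lambda\le\int_I\varphi_1<1$. This proves positivity and the claim for $\gamma\to0$.

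Next take $f(y)=\cos(\pi y/\gamma)$. The kernel of $A$ dominates that of Brownian motion killed on leaving $I$, so $Af\ge e^{-\pi^2/(2\gamma^2)}f$. Finally take $f(y)=\cos\omega y$, with $\omega=(1-\eta)\pi/\gamma$ and $\eta\in(0,1)$. On the whole line $\varphi_1*f=e^{-\omega^2/2}f$. Also $f\ge0$ within distance $\eta\gamma/2$ of $I$, and $f\ge\sin(\eta\pi/2)$ on $I$. Therefore
\[
e^{-\pi^2/(2\gamma^2)}\le\Lambda\le e^{-\omega^2/2}+\frac{1}{\sin(\eta\pi/2)}\int_{|x|>\eta\gamma/2}\varphi_1(x)\,dx .
\]
Let $\gamma\to\infty$ and then $\eta\to0$. \qed
\end{proof}

Lemma~\ref{lem:eigen} shows that Theorem~\ref{thm:main} implies~\eqref{eq:ends}. It also shows that $\mu(\gamma)=\Theta(\ln(1+\gamma^{-2}))$, and that $\mu(\gamma')/\mu(\gamma)\to1$ whenever $\gamma'/\gamma\to1$. Now let $L=\ell/2\pm2m$. If $\ell=C$, then $2L/(C+1)\to1$. If $\ell>C$, then $W\to\infty$, and both $\mu_L$ and $\Gamma$ are asymptotic to $\frac12\ln W$. In either case,
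\begin{equation}\label{eq:scales}
\mu_L\sim\Gamma,\qquad \Gamma=\Theta\bigl(\ln(1+W/\ell^2)\bigr)=\Omega(\ell^{-2}),\qquad \ell-C=o(\Gamma).
\end{equation}
Direct integration gives $\int_0^Wv^{-3/2}\le c\min\{D^{-1},WD^{-3}\}$ and $\int_0^Wv^{-1}=\sigma^{-2}\ln(1+\sigma^2W/D^2)$. Hence
\begin{equation}\label{eq:integrals}
\int_0^Wv^{-3/2}\,dt=o(\Gamma),\qquad \int_0^Wv^{-1}\,dt\le c\,\ell^{1/2}\Gamma .
\end{equation}

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $f$ be even and log-concave with $0<\int f<\infty$. For $\kappa,\nu>0$ let $\phi=-\kappa\ln(f*\varphi_\nu)$. Then $\phi$ is even, $0\le\phi_{yy}\le\kappa/\nu$, and $|\phi_{yyy}|\le c\kappa\nu^{-3/2}$. If $f$ vanishes outside $[-L,L]$, then $\phi_y(y)\ge\kappa(y-L)/\nu$. If $\nu$ decreases in time at rate $\sigma^2$, then
\begin{equation}\label{eq:hjb}
\phi_t+\frac{\sigma^2}2\phi_{yy}=\frac{\sigma^2}{2\kappa}\phi_y^2 .
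\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ have the log-concave density proportional to $x\mapsto f(x)\varphi_\nu(y-x)$. Differentiation gives
\[
\frac{\phi_y}\kappa=\frac{y-\E\xi}\nu,\qquad
\frac{\phi_{yy}}\kappa=\frac1\nu-\frac{\operatorname{Var}\xi}{\nu^2},\qquad
\frac{\phi_{yyy}}\kappa=-\frac{\E(\xi-\E\xi)^3}{\nu^3}.
\]
Since $f*\varphi_\nu$ is log-concave, $\phi_{yy}\ge0$, and so $\operatorname{Var}\xi\le\nu$. The bounds follow. Equation~\eqref{eq:hjb} is the heat equation for $e^{-\phi/\kappa}$. \qed
\end{proof}

\subsection{The lower bound}\label{sec:lower}

In this subsection only, fix $\varepsilon>0$ and set
\[
\alpha_i=\varepsilon-g_i''(\theta^*),\qquad \kappa=\frac{\sigma^2}{(1+\varepsilon)(a+\varepsilon\rho)},\qquad L=\frac\ell2+2m .
\]
Let $\chi(y)=1/(\pi D\cosh(y/D))$, which is an even log-concave probability density. Define
\[
\phi(t,y)=-\kappa\ln\bigl(\psi_L*\chi*\varphi_{\sigma^2\tau(t)}\bigr)(y).
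\]
Write $\phi^-$ and $\phi^+$ for this function just before a deposit ($\tau=0$) and just after it ($\tau=W$).

\begin{lemma}[The test function]\label{lem:test}
We have $|\phi_y|\le c/D$, $0\le\phi_{yy}\le c/v$ and $|\phi_{yyy}|\le cv^{-3/2}$. Moreover, uniformly in $y$,
\[
\phi^+(y)-\phi^-(y)\ge(1-o(1))\kappa\Gamma-\frac cD\Bigl(|y|-\frac\ell2-m\Bigr)^+ .
\]
\end{lemma}

\begin{proof}
For $n\le3$ we have $|\chi^{(n)}|\le cD^{-n}\chi$. This property survives convolution with a nonnegative function, so $|\partial_y^n\phi|\le cD^{-n}$ for $n=1,2,3$. Combining this with Lemma~\ref{lem:smooth} gives the derivative bounds.

Let $h=\psi_L*\varphi_{\sigma^2W}$ and $\eta=\int_{|x|>m}\chi\le2e^{-m/D}$. Take $|y|\le L-m$, and split the integral $(h*\chi)(y)=\int h(x)\chi(y-x)\,dx$ at $|x|=L$. By~\eqref{eq:eigen}, the inner part equals $e^{-\mu_L}(\psi_L*\chi)(y)$. Since $h$ is even and log-concave, it is nonincreasing in $|x|$. So the inner part is at least $(1-\eta)h(L)$, and the outer part is at most $\eta h(L)$. Hence
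\[
(h*\chi)(y)\le(1-\eta)^{-1}e^{-\mu_L}(\psi_L*\chi)(y).
\]
Thus $\phi^+(y)-\phi^-(y)\ge\kappa\mu_L+\kappa\ln(1-\eta)$, which is $(1-o(1))\kappa\Gamma$ by~\eqref{eq:scales}. For other $y$, use that $\phi^+-\phi^-$ is $(c/D)$-Lipschitz. \qed
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Every online policy satisfying~\eqref{eq:budget} has $\lambda(\E[T]-T^*)\ge(1-o(1))\kappa\Gamma/W$, uniformly over policies.
\end{lemma}

\begin{proof}
\emph{Shadow work.} An arbitrary policy may build a large backlog, so we track a version of the work that cannot be postponed. The shadow work $\tilde r_j$ of job $j$ starts at its size and decreases at rate $\tilde u_j=\max\{1,u_j\}$ until it reaches zero. After that, $\tilde u_j=0$. Clearly $\tilde r_j\le r_j$. Also $\tilde R=\sum_j\tilde r_j$ is at most the workload of an $M/G/\infty$ queue with the same input, so $\sup_t\E[\tilde R(t)^3]\le c$.

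Since $g_i(\theta^*)\le1+\theta^*$, we have $d_j\ge(1-k_j)^+\ge(\tilde u_j-u_j)^+$. Since $\tilde r_j\le r_j$, the integral of $(u_j-\tilde u_j)^+$ up to any time is at most that of $(\tilde u_j-u_j)^+$. Therefore
\begin{equation}\label{eq:shadow}
\int_0^t\sum_j|\tilde u_j-u_j|\le2\Loss(t).
\end{equation}

\emph{The potential.} Let $Y=S-\sum_j\beta_{i(j)}\tilde r_j$ and $U=\sum_j\alpha_{i(j)}\tilde r_j\ge0$. Let $z$ be the unique solution of $z+U\phi_y(t,z)=Y$, and set
\[
p=-\phi_y(t,z),\qquad \Phi(t,Y,U)=\phi(t,z)+\tfrac12Up^2 .
\]
This is the Moreau envelope $\min_{z'}\{\phi(t,z')+(Y-z')^2/(2U)\}$, read as $\phi(t,Y)$ when $U=0$. Its partial derivatives are $\Phi_t=\phi_t(t,z)$, $\Phi_Y=-p$ and $\Phi_U=-p^2/2$. Replacing $\phi$ by a tangent line in the minimum shows that, for any $z'$ and $p'=-\phi_y(t,z')$,
\begin{equation}\label{eq:tangent}
\Phi(t,Y,U)\ge\phi(t,z')-p'(Y-z')-\tfrac12Up'^2 .
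\end{equation}

\emph{Between jumps.} The chain rule gives
\[
\dot\Phi=\phi_t(t,z)-pb+\sum_j\Bigl[p\bigl(k_j-\beta_{i(j)}\tilde u_j\bigr)+\tfrac12\alpha_{i(j)}p^2\tilde u_j\Bigr].
\]
Since $|p|\le c/D\to0$, Taylor's theorem gives, for every $k\ge0$,
\[
1+(\theta^*+p)k\ge g_i(\theta^*+p)\,s_i(k)\ge\bigl(g_i(\theta^*)+\beta_ip-\tfrac12\alpha_ip^2\bigr)s_i(k).
\]
So the $j$th bracket would be at least $-d_j$ if $\tilde u_j$ were replaced by $u_j$. Hence
\begin{equation}\label{eq:flow}
\dot\Phi\ge\phi_t(t,z)-pb-\Delta-\frac cD\sum_j|\tilde u_j-u_j| .
\end{equation}

\emph{Arrivals.} A type-$i$ arrival of size $x$ changes $(Y,U)$ to $(Y-\beta_ix,\,U+\alpha_ix)$. Apply~\eqref{eq:tangent} at the new state with $z'=z-\beta_ix$, and use $Y-z=-Up$. The jump of $\Phi$ is at least
\[
\phi(t,z')-\phi(t,z)-\tfrac12U(p'-p)^2-\tfrac12\alpha_ixp'^2 .
\]
By Lemma~\ref{lem:test}, $|p'-p|\le cx/v$, and so $p'^2\le(1+\varepsilon)p^2+cx^2/v^2$. Expanding $\phi$ around $z$, the jump is at least
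\[
p\beta_ix+\tfrac12\beta_i^2x^2\phi_{yy}(t,z)-\tfrac{1+\varepsilon}2\alpha_ixp^2-c\,(x^3+Ux^2)\,v^{-3/2}.
\]
Averaging over $x$ and summing with weights $\lambda_i$ gives at least
\[
pb+\frac{\sigma^2}2\phi_{yy}(t,z)-\frac{\sigma^2}{2\kappa}p^2-c(1+\tilde R)v^{-3/2}.
\]
We add~\eqref{eq:flow}, and the main terms cancel by~\eqref{eq:hjb}. So the drift of $\Phi$ is at least
\begin{equation}\label{eq:lowdrift}
-\Delta-\frac cD\sum_j|\tilde u_j-u_j|-c(1+\tilde R)v^{-3/2}.
\end{equation}

\emph{Deposits.} Apply the forfeit first. It lowers $\Phi$ by at most $cF_n/D\le\theta^*F_n$ and leaves $|S|\le C/2\le\ell/2$. Now replace $\phi^-$ by $\phi^+$. This raises $\Phi$ by at least $\phi^+(z)-\phi^-(z)$, where $z$ is the new minimizer. We have $|z|\le|Y|+U|p|\le\ell/2+c\tilde R$. Also $D^{-1}\E(c\tilde R-m)^+\le cD^{-1}m^{-2}=o(\ell^{-2})$. By Lemma~\ref{lem:test} and~\eqref{eq:scales}, the expected jump of $\Phi$ at the deposit is at least $(1-o(1))\kappa\Gamma-\theta^*\E[F_n]$.

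Summing over $n$ periods and using \eqref{eq:integrals}, \eqref{eq:shadow} and~\eqref{eq:lowdrift}, we get
\[
\E[\Phi(nW)]-\Phi(0)\ge n(1-o(1))\kappa\Gamma-(1+c/D)\,\E[\Loss(nW)] .
\]
The left side is bounded in $n$, because $S$ and $\E[\tilde R]$ are bounded and $\Phi$ is Lipschitz in $(Y,U)$. As $\Loss$ is nondecreasing, Lemma~\ref{lem:loss} completes the proof. \qed
\end{proof}

\subsection{The upper bound}\label{sec:upper}

\begin{lemma}[Throttled policies]\label{lem:throttle}
Every online or offline throttled policy satisfies~\eqref{eq:budget} on every sample path. Moreover, $\E[R(t)^5]\le c$ and $\E[N(t)^{20}]\le c$ for all $t$.
\end{lemma}

\begin{proof}
The quantity $Z-b_0\tau$ is positive after each deposit and has derivative $b_0-K$. Whenever it is zero, $K\le b_0$. Hence $Z\ge b_0\tau\ge0$.

Under throttling $\bar k\ge b_0/N$. So at all times every job has speed at least $\min\{1,b_0/N\}$. Compare with a queue that has the same arrivals and serves each of its $\bar N$ jobs at speed exactly $\min\{1,b_0/\bar N\}$. This is a symmetric queue, whose stationary law is known~\cite{cohen,kelly}. The probability of $\bar N=n$ is proportional to $\prod_{l=1}^n\rho/\min\{l,b_0\}$. Given $\bar N$, the remaining sizes are independent with density $\Pr(X>x)/\E[X]$, where $X$ is the size of a random arrival. Since $\rho<b_0$ and $\E[X^6]<\infty$, the queue length has a geometric tail and the workload has a finite fifth moment.

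Start the comparison queue in stationarity. As long as no job has more remaining work in our system than in that queue, we have $N\le\bar N$, so our system serves each of its jobs at least as fast. By induction over arrivals and departures, this ordering persists forever. \qed
\end{proof}

For a throttled policy, let
\[
Q=\sum_j\frac{\hat k_j}{s_{i(j)}(\hat k_j)}\,r_j,\qquad Y=S-Q .
\]
Thus $Q$ is the cost of finishing the present jobs at their nominal widths. When job $j$ arrives, we \emph{charge} it the value that $\int d_j$ would take if it ran entirely at its nominal width. For a type-$i$ job of size $x$ and nominal width $w_i(\theta)$, the charge is
\begin{equation}\label{eq:charge}
x\bigl[g_i(\theta)-(\theta-\theta^*)g_i'(\theta)-g_i(\theta^*)\bigr].
\end{equation}
While the system is throttled, $\Delta\le N+\theta^*b_0$. Therefore
\begin{equation}\label{eq:split}
\Loss(t)\le(\text{charges up to }t)+c\int_0^t(1+N)\one_{\mathrm{throttled}}+\theta^*\sum_{nW\le t}F_n .
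\end{equation}

We now analyze $\pi_\varepsilon$, with $\kappa$, $L$ and $\phi$ as in Definition~\ref{def:policy}. Write $\hat p=P(t,S)$. Since $Q\le cR$, we have $\E[Q^5]\le c$ at all times. The process $Y$ moves as follows.
\begin{itemize}
\item Between jumps, $\dot Y=b$ unless the system is throttled. If it is throttled, then $\dot Y\ge b$, because $k/s_i(k)$ is nondecreasing, and $Y\le S\le0$. So we may take $\dot Y=b$ when bounding from above the drift of an even convex function of $Y$.
\item A type-$i$ arrival of size $x$ lowers $Y$ by $J=g_i'(\theta^*+\hat p)x\le cx$. We have $\sum_i\lambda_i\E[J]=G'(\theta^*+\hat p)$ and $\sum_i\lambda_i\E[J^2]\le\sigma^2+c|\hat p|$.
\item A positive forfeit lowers $Y$ by at most $bW$, to the value $C/2-Q$.
\end{itemize}
For a nonnegative process $f$, let $\langle f\rangle=\limsup_n\frac1n\E\int_0^{nW}f$ be its long-run expected integral per period. The next two lemmas bound the terms of~\eqref{eq:split}.

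\begin{lemma}[Charges]\label{lem:charges}
Under $\pi_\varepsilon$, the long-run expected charge per period is at most $(1+o(1))\kappa\Gamma$.
\end{lemma}

\begin{proof}
Let $\bar\phi(t,y)=\min_z\{\phi(t,z)+\delta|y-z|\}$. This function is even, convex and $\delta$-Lipschitz in $y$. The minimizer $z$ is unique, since $\phi(t,\cdot)$ is convex, analytic and not affine, and hence strictly convex. We have $\bar\phi_t(t,y)=\phi_t(t,z)$ and $\bar\phi_y(t,y)=\phi_y(t,z)=-P(t,y)$. Using $z-J$ as a candidate minimizer gives
\[
\bar\phi(t,y-J)-\bar\phi(t,y)\le\phi(t,z-J)-\phi(t,z).
\]

Let $p=P(t,Y)$. By~\eqref{eq:charge} and Taylor's theorem, charges accrue at expected rate at most $\frac{1+\varepsilon}2a\hat p^2$. By Lemma~\ref{lem:smooth}, this rate plus the drift of $\bar\phi(t,Y)$ is at most
\[
\frac{1+\varepsilon}2a\hat p^2+\frac{1-4\varepsilon}2ap^2-p\bigl(b-G'(\theta^*+\hat p)\bigr)+\frac{c|\hat p|}v+cv^{-3/2},
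\]
where the second term comes from~\eqref{eq:hjb}. Now $|\hat p-p|\le\kappa Q/v$, and $p\,(b-G'(\theta^*+p))\ge(1-\varepsilon)ap^2$. Replacing $\hat p$ by $p$, we bound the display by
\[
-\frac{\varepsilon a}2p^2+\frac{c|p|(1+Q)}v+c(1+Q)^2v^{-3/2}.
\]
Maximizing over $p$ leaves $c(1+Q)^2v^{-3/2}$. Its expected integral over a period is $o(\Gamma)$ by~\eqref{eq:integrals}.

Consider a deposit. By~\eqref{eq:eigen}, $\psi_L*\varphi_{\sigma^2W}\ge e^{-\mu_L}\psi_L$ on the whole line. Convolving with $\varphi_{D^2}$ shows that resetting $\tau$ raises $\phi$, and hence $\bar\phi$, by at most $\kappa\mu_L$ everywhere. The forfeit raises $\bar\phi(t,Y)$ by at most $\delta(Q-C/2)^+$, whose mean is at most $c(1+C)^{-4}$. This is $o(\Gamma)$, since either $C=\ell$ and $\Gamma=\Omega(\ell^{-2})$, or $\Gamma\to\infty$. The function $\bar\phi$ is bounded below, so summing over periods and using $\mu_L\sim\Gamma$ proves the lemma. \qed
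\end{proof}

\begin{lemma}[Throttling and forfeits]\label{lem:rare}
Under $\pi_\varepsilon$, the last two terms of~\eqref{eq:split} contribute $o(\Gamma)$ per period, in long-run expectation.
\end{lemma}

\begin{proof}
Let $b_1=b-b_0$, and let $\Bad$ be the set of times at which $|S|\ge C/2+b_1\tau$. Every throttled time lies in $\Bad$. Since $\dot S\le b$, the last $F_n/(2b)$ time units of the $n$th period also lie in $\Bad$. It therefore suffices to show that $\langle(1+N)\one_\Bad\rangle=o(\Gamma)$.

\emph{A Lyapunov function.} Define
\[
q(t,y)=\min\Bigl\{\frac\delta\kappa,\frac{(|y|-L)^+}{v}\Bigr\},\qquad H(t,y)=q\,(|y|-L)-\tfrac12q^2v .
\]
Equivalently, $H$ is the maximum of the last expression over $q\in[0,\delta/\kappa]$. So $H$ is even and convex in $y$, and nonincreasing in $v$. It satisfies $H_t=\sigma^2q^2/2$ and $H_y=q\sgn y$, with $H_{yy}\le1/v$ almost everywhere, and
\[
\tfrac12q^2v\le\tfrac12q\,(|y|-L)\le H\le c\,(|y|-L)^+ .
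\]
In particular, $(H^5)_{yy}\le45H^4/v$. An arrival of size $x$ moves $Y$ across a segment on which $H$ grows by at most $cx$. So the remainder in the first-order expansion of $H^5$ is at most $cx^2(H^4+x^4)/v$. Since $\E[X_i^6]<\infty$, the drift of $H(t,Y)^5$ is at most
\[
5H^4V+\frac{c(1+H^4)}v,\qquad V:=\frac{\sigma^2q^2}2+q\sgn(Y)\bigl(b-G'(\theta^*+\hat p)\bigr).
\]

Suppose that $|Y|-L>4Q$. Then $S$ has the sign of $Y$, and $|S|-L\ge\frac34(|Y|-L)$. By Lemma~\ref{lem:smooth}, $\hat p$ has the opposite sign and $|\hat p|\ge\frac34\kappa q$. Since $(1-\varepsilon)a\kappa\ge\sigma^2$, we get $V\le-\sigma^2q^2/4$. Suppose instead that $|Y|-L\le4Q$. Then $H\le cQ$, and $V+\sigma^2q^2/4\le cq\le cQ/v$. In both cases, for some constant $c_1$, the drift is at most
\[
-\tfrac54\sigma^2q^2H^4+c_1H^4/v+c(1+Q^5)/v .
\]
If $q^2v\ge4c_1/\sigma^2$, the middle term is at most $\frac14\sigma^2q^2H^4$. If not, then $q<\delta/\kappa$ because $v\ge D^2$ is large, and so $H=q^2v/2\le c$. Hence the drift is at most $-\sigma^2q^2H^4+c(1+Q^5)/v$.

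At a deposit, first reset $v$ to $v_{\max}=D^2+\sigma^2W$, which does not raise $H$. The forfeit then lowers $Y$ by at most $bW$. This raises $H^5$ only while $-Q\le Y\le0$, where $|(H^5)_y|\le cQ^5/v_{\max}$. The expected increase is thus at most $cW/v_{\max}\le c\int_0^Wv^{-1}$. Summing over periods and using $H\ge0$ and~\eqref{eq:integrals}, we obtain
\begin{equation}\label{eq:dissipation}
\langle q^2H^4\rangle\le c\,\ell^{1/2}\Gamma .
\end{equation}

\emph{The time spent in $\Bad$.} Let $\zeta=m+b_1\tau/4$. We cover $\Bad$ by three sets of times. The times with $\tau<(\ell-C)/b_1$ contribute at most $c(\ell-C)=o(\Gamma)$ to $\langle(1+N)\one_\Bad\rangle$.

Next consider the times with $Q>\zeta$ or $N>\zeta^{1/4}$. By Lemma~\ref{lem:throttle}, this event has probability at most $c\zeta^{-5}$. By H\"older's inequality, these times contribute at most $c\int_0^W\zeta^{-4}d\tau\le cm^{-3}=o(\Gamma)$.

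At the remaining times in $\Bad$, we have $|S|\ge\ell/2+b_1\tau/2=L+2\zeta$, so $|Y|-L\ge\zeta$. Since $m/D^2\to0$, it follows that $q\ge m/D^2$, and also $H\ge q\zeta/2$. Using $\zeta\ge m$, we find
\[
1+N\le2\zeta^{1/4}\le32\,D^{12}m^{-39/4}\,q^2H^4 .
\]
Now $D^{12}m^{-39/4}=\ell^{-3/4}(\ln\ell)^{39/4}=o(\ell^{-1/2})$. By~\eqref{eq:dissipation}, these times also contribute $o(\Gamma)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:throttle}, $\pi_\varepsilon$ satisfies the budget. By~\eqref{eq:split} and Lemmas~\ref{lem:charges} and~\ref{lem:rare}, its long-run expected loss per period is at most $(1+o(1))\sigma^2\Gamma/((1-4\varepsilon)a)$. Lemma~\ref{lem:loss} gives the stated bound on its mean response time. Together with Lemma~\ref{lem:lower},
\[
\frac{1-o(1)}{(1+\varepsilon)(1+\varepsilon\rho/a)}\le\frac{\lambda aW\,(\Topt(W,C)-T^*)}{\sigma^2\Gamma}\le\frac{1+o(1)}{1-4\varepsilon}.
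\]
Let $W+C\to\infty$ and then $\varepsilon\to0$. \qed
\end{proof}

\begin{remark}
A continuous token bucket requires $\int_{t}^{t'}K\le b(t'-t)+C$ for all real $0\le t<t'$. This implies the $(1,C)$-budget and is implied by the $(1,C-2b)$-budget. So the second case of~\eqref{eq:ends} holds for it as well.
\end{remark}

\begin{remark}\label{rem:share}
The formula for $\Topt$ remains true if widths in $(0,1)$ are forbidden. Cut time into slots of a length $\eta$ that divides $W$. Using the known job sizes, simulate $\pi_\varepsilon$ with its deposits moved $\eta$ earlier, which changes only the initial condition in the analysis. Replay each slot one slot later, replacing any width $k<1$ by width $1$ for a fraction $k$ of the time. This satisfies the budget and delays each job by at most $2\eta$, which can be made arbitrarily small.
\end{remark}

\subsection{Returning to fixed width and offline policies}\label{sec:compare}

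We keep the assumptions of Theorem~\ref{thm:main}. A fixed width policy must sometimes pause jobs to meet a hard budget. We let it do so in any way, and we let it retune its widths.

\begin{proposition}[Fixed widths are suboptimal]\label{prop:fixed}
Suppose that an online or offline policy satisfies~\eqref{eq:budget} and always gives each type-$i$ job either $0$ or $k^{(i)}\ge1$ GPUs. The constants $k^{(i)}$ may depend on $W$ and $C$. For large $W+C$, it has $\E[T]-T^*\ge c/(C+\sqrt W)$.
\end{proposition}

\begin{proof}
Let $B$ be the least multiple of $W$ that is at least $W+C^2$. It suffices to prove a lower bound of $cB^{-1/2}$. Assume $\E[T]<\infty$, and take time averages along the sequence $t_n$ from Lemma~\ref{lem:loss}. The policy spends at rate $b'=\sum_i\rho_ik^{(i)}/s_i(k^{(i)})$, so $b'\le b$. The average number of running jobs is
\[
\sum_i\frac{\rho_i}{s_i(k^{(i)})}\ge G(\theta^*)-\theta^*b'=\lambda T^*+\theta^*(b-b').
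\]
We are done if $b-b'\ge B^{-1/2}$, so assume otherwise.

Divide time into blocks of length $B$. The GPU-hours needed by the arrivals of one block form a compound Poisson variable with mean at least $bB-\sqrt B$. As $1\le k^{(i)}/s_i(k^{(i)})\le b/\rho_i$, the Berry--Esseen theorem shows that it exceeds $bB+2\sqrt B$ with probability at least $c$. At most $bB+\sqrt B$ can be spent in the block. On this event, then, the block's jobs still need $\sqrt B$ GPU-hours when it ends.

With probability $1-o(1)$, all of these jobs have size at most $B^{1/5}$. Then at least $c_2B^{3/10}$ of them are unfinished, for a constant $c_2>0$. With probability $1-o(1)$, at most half that number arrived in the last $c_2B^{3/10}/(4\lambda)$ time units. Each of the others has run for at most $B^{1/5}$ time, and so has been paused for $\Omega(B^{3/10})$ time. The expected paused time per block is therefore $\Omega(B^{3/5})$. The average number of paused jobs is $\Omega(B^{-2/5})$, which suffices. \qed
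\end{proof}

\begin{proposition}[The offline problem]\label{prop:offline}
For all $W\ge1$ and $C\ge0$, some offline policy satisfies~\eqref{eq:budget} and has $\E[T]\le T^*+c/W$.
\end{proposition}

\begin{proof}
It suffices to take $C=0$. Choose $\delta>0$ so that $G'(\theta^*+\delta)>b_0$ and $G''\le-a/2$ on $[\theta^*-\delta,\theta^*+\delta]$. Let $A_i$ be the type-$i$ work arriving in a given period. Choose $\theta$ in this interval so that $\sum_iA_ig_i'(\theta)$ is as close as possible to $bW$, and call the period \emph{good} if equality holds. Use the throttled policy that gives the period's arrivals the nominal widths $w_i(\theta)$.

Let $\Xi=\sum_i|A_i-\rho_iW|$, so that $\E[\Xi^6]\le cW^3$. Throughout the interval, $|\sum_iA_ig_i'-WG'|\le c\,\Xi$. Hence the period is good whenever $\Xi/W$ is below a positive constant, which fails with probability at most $cW^{-3}$. In all cases $|\theta-\theta^*|\le c\,\Xi/W$. By~\eqref{eq:charge}, the period's expected charge is at most $c\,\E[\Xi^2(W+\Xi)]/W^2\le c$.

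Let $Q_0$ and $Q_1$ be the values of $Q$ at the start and end of the period. In a good period, $Z(t)+Q_0$ is at least the nominal cost of the period's arrivals after $t$. That cost is at least their cost at price $\theta^*+\delta$, which is compound Poisson with mean $G'(\theta^*+\delta)\tau$. Throttling requires $Z=b_0\tau$. Apply Markov's inequality to the sixth central moment of this variable and to $Q_0^5$. Including periods that are not good, the system is throttled at time $t$ with probability at most $c(1+\tau)^{-3}$. By Cauchy--Schwarz, the integral of $(1+N)\one_{\mathrm{throttled}}$ over the period has mean at most $c$.

In a good period, forfeited money was either saved by throttling or is still needed by unfinished jobs. The nominal widths are bounded, so the forfeit is at most $Q_1+c\int N\one_{\mathrm{throttled}}$. In any other period it is at most $bW$. So its mean is at most $c$. Now apply~\eqref{eq:split} and Lemma~\ref{lem:loss}. \qed
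\end{proof}

\section{Conclusion}

For Poisson workloads with finite sixth moments and a smooth, strictly curved cost tradeoff, we found the leading-order cost of enforcing a GPU budget on every sample path. It is the product of the curvature of the Pareto frontier, the variance of demand, and the rate at which a Gaussian walk escapes from the range that the budget allows. To attain it, widths must respond to the account balance, but they need not depend on job sizes. Our theorem is asymptotic, and the scales in $\pi_\varepsilon$ are not tuned for moderate $W$ and $C$. It does not cover correlated arrivals, piecewise linear speedup functions or rescaling overheads.

\end{document}
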